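# Blind-Solver: Solving Undetermined Stochastic Combinatorial Optimization Problems without a Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In an undetermined stochastic combinatorial optimization (USCO) problem, a learner must solve new inputs after seeing only input-solution pairs. Existing guarantees assume a model: a sampler of configurations, a feature map, or a bounded class of rewards or policies. We show that no model is needed when the input is a set of independently drawn targets, each with an arbitrary monotone submodular or concave utility over $n$ sources.

For submodular utilities, a quasi-polynomial-time learner retains a $1-1/e-\epsilon$ fraction of the value of the sample solutions. No learner beats $1-1/e$, even with $2^{n^{\Omega(1)}}$ samples. For concave utilities, the optimal fraction with polynomially many samples is $(1+o(1))\ln\ln n/\ln n$, and a constant fraction takes $n^{\Theta(\log n)}$ samples. The learner attaining $\ln\ln n/\ln n$ runs in polynomial time, and loses only a further $1-1/e$ on submodular utilities. Without independence, no polylogarithmic approximation is possible from quasi-polynomially many samples. All lower bounds are unconditional.

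## 1 Introduction

An organization often keeps a record of the decisions it made, but not of the stochastic system that made them good. Tong [1] formalized this situation as USCO. The objective is an expectation over an unknown distribution $\phi_{true}$ of configurations, and the data are inputs paired with $\alpha$-approximate solutions. The aim is to carry the approximation guarantee over to new inputs without learning the objective.

The solver in [1] still depends on a model. It evaluates the objective on configurations drawn from a guess $\phi_{em}$, and the analysis shows that some weighting of them has ratio about $\alpha^2/2$. The bound on the number of configurations is quadratic in $\sup_c\phi_{true}(c)/\phi_{em}(c)$. In a random graph whose edge probabilities are each misjudged by a constant, this quantity is exponential in the number of edges. Later work on learning from demonstrations also restricts the reward or the demonstrator to a known class (Sec. 5). We ask how much of the guarantee can be recovered from the solutions alone.

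**Blind-Solver.** We study problems in which a budget of sources is chosen to serve a given set of targets. Examples are stochastic set cover [1] and targeted influence maximization [2]. Our solver has no configurations and no optimization oracle, and it never evaluates an objective. The demonstrator may be an arbitrary, unlearnable function. The idea is that an average of solutions that served a target still serves that target, and suitable averages are always learnable.

**Theoretical analysis.** The table gives the fraction of the demonstrator's value that can be retained, with $n$ sources and at most $n$ targets. The running time of every algorithm is polynomial in its sample bound.

| Utilities | Inputs | Samples | Fraction retained |
|---|---|---|---|
| submodular | independent | polynomial | $\Omega(\ln\ln n/\ln n)$ |
| submodular | independent | $n^{O(\log n/\epsilon)}$ to $2^{n^{\Omega(1)}}$ | $1-1/e\pm\epsilon$, tight |
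| concave | independent | $n^5$ to $n^{o(\log n/\log\log n)}$ | $(1+o(1))\ln\ln n/\ln n$, tight |
| concave | independent | $n^{O(\log n/\epsilon)}$ | $1-\epsilon$ |
| submodular | arbitrary | quasi-polynomial | at most $2^{-\Omega(\sqrt{\log n})}$ |

**Case studies.** Sec. 4 applies the results to coverage, influence, matching and flow problems. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Targeted USCO problems

There are $N$ targets $V$, $n$ sources $U$, and an integer budget $1\le k\le n$. An input is a set $x\subseteq V$, and the objective is
$$F(x,y)=\sum_{v\in x}F_v(y),\qquad F_v(y)=\mathbb E_{c\sim\phi_{true}}[f_v(y,c)]\in[0,1].$$
We identify sets with their indicator vectors and write $P_k=\{z\in[0,1]^U:\|z\|_1\le k\}$. We consider two classes.

- **Submodular.** The output space is $\mathcal Y=\{y\subseteq U:|y|\le k\}$, and each $F_v$ is monotone submodular on $2^U$.
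- **Concave.** The output space is $\mathcal Y=P_k$, and each $F_v$ is monotone concave on $[0,1]^U$.

The configuration space, $\phi_{true}$ and the functions $f_v$ are all unknown.

**Rounding.** Randomized pipage rounding maps $z\in P_k$ in polynomial time to a set $\mathrm{Round}(z)$ of size at most $k$, without access to the objective. For every nonnegative monotone submodular $g$ and every random set $Y$ with $\mathbb EY\le z$, it satisfies $\mathbb E\,g(\mathrm{Round}(z))\ge(1-1/e)\,\mathbb E\,g(Y)$ [3]. In the submodular class we put $\kappa=1-1/e$. In the concave class we put $\kappa=1$ and $\mathrm{Round}(z)=z$.

**Lemma 1.** *Let $Y$ be a random element of $\mathcal Y$, and let $s\in[0,1]$. If $z\in P_k$ and $z\ge s\,\mathbb EY$, then $\mathbb EF_v(\mathrm{Round}(z))\ge\kappa s\,\mathbb EF_v(Y)$.*

To see this, replace $Y$ by $0$ with probability $1-s$. Then apply the rounding guarantee or Jensen's inequality.

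### 2.2 Learning settings

The inputs are *independent* if $V$ is partitioned into known groups $V_1,\dots,V_D$ such that the sets $x\cap V_i$ are independent and have size at most one. Their distributions are unknown. Singleton groups give the model in which each target appears independently with its own probability. We write $p_v=\Pr[v\in x]$ and discard targets with $p_v=0$ from the analysis.

A learner receives $m$ i.i.d. copies $S_m$ of a pair $(x,y)$, where $y\in\mathcal Y$ may depend on $x$ in any way. It then predicts $\hat y\in\mathcal Y$ for a fresh input $x$. We compare
$$\mathrm{Val}=\mathbb E\,F(x,\hat y)\qquad\text{with}\qquad W=\mathbb E\,F(x,y).$$
The first expectation includes $S_m$ and the learner's coins. If the samples are $\alpha$-approximations, then $W\ge\alpha\,\mathbb E\,\mathrm{OPT}(x)$, where $\mathrm{OPT}(x)=\max_{y\in\mathcal Y}F(x,y)$.

## 3 A learning framework

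We describe the solver, bound its value, and then show where it cannot be improved.

### 3.1 Blind-Solver

The solver computes a score $q(x)\in[0,1]^U$ by one of two rules.

**Max rule.**

- **Step 1.** For each target $v$, let $\hat\mu_v$ be the average of the sample solutions whose input contains $v$. If there are none, let $\hat\mu_v=0$.
- **Step 2.** Set $q_u(x)=\min\{1,\ k/n+\max_{v\in x}\hat\mu_{v,u}\}$, where an empty maximum is $0$.

**Smoothing rule.** Given a degree $d\ge1$ and $\epsilon\in(0,1)$, put $\theta=\epsilon/(4nN)$ and $\rho=\theta^{3/d}$.

- **Step 1.** Pair up the samples. From $(x,y)$ and $(\tilde x,\tilde y)$, form a hybrid input $x^\circ$. Independently for each group, $x^\circ$ copies $x$ with probability $\rho$ and copies $\tilde x$ otherwise.
- **Step 2.** For each source $u$, regress $y_u$ by least squares on the features $\mathbf 1[T\subseteq x^\circ]$ with $|T|\le d$. Clip the fitted function to $[0,1]$ and call it $g_u$.
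- **Step 3.** Set $q_u(x)=\min\{1,\ g_u(x)+\theta\}$.

**Inference.** Under either rule, predict
$$\hat y=\mathrm{Round}\Big(\frac{k\,q(x)}{\max\{k,\|q(x)\|_1\}}\Big).$$

### 3.2 Generalization bounds

The max rule gives every target the average solution it has historically received. The issue is the cost of doing so for all targets at once. Put $h=\ln(en/k)$ and
$$\Gamma=4+\inf_{R>e}\Big(R+\frac{h}{\ln R-1}\Big).$$
Taking $R=h/\ln^2h$ shows that $\Gamma\le(1+o(1))h/\ln h$ as $h\to\infty$. For budgets $k=\Omega(n)$, $\Gamma$ is bounded.

**Theorem 1.** *Suppose that $\Pr[T\subseteq x]\le\prod_{v\in T}p_v$ for all $T\subseteq V$. For $\epsilon\in(0,1)$, the max rule with $O\big(\frac N\epsilon(\frac nk)^2\ln\frac{2nN}\epsilon\big)$ samples achieves*
$$\mathrm{Val}\ge\frac\kappa\Gamma\,W-\epsilon .$$

The hypothesis holds for independent inputs, and for uniformly random subsets of a fixed size.

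The smoothing rule learns the average solution over inputs near $x$. This average is close to a low-degree polynomial, whatever the demonstrator does.

**Theorem 2.** *For independent inputs, the smoothing rule with $O\big((N+1)^d\,\theta^{-3}\,d\ln(1/\theta)\big)$ samples achieves*
$$\mathrm{Val}\ge\kappa\Big(\frac{\epsilon}{4nN}\Big)^{3/d}W-\epsilon .$$
*In particular, $d=\lceil3\epsilon^{-1}\ln(4nN/\epsilon)\rceil$ gives $\mathrm{Val}\ge(\kappa-\epsilon)W-\epsilon$.*

**Remark 1.** The loss in [1] is based on the ratio $F(x,\hat y)/\mathrm{OPT}(x)$. Removing a target $v$ lowers $\mathrm{OPT}$ by at most $F_v(y^*)\le1$, where $y^*$ is optimal for $x$. For independent inputs, the Efron–Stein inequality therefore gives $\mathrm{Var}(\mathrm{OPT})\le\mathbb E\,\mathrm{OPT}$. Hence the expected ratio is at least $\mathrm{Val}/\mathbb E\,\mathrm{OPT}-(\mathbb E\,\mathrm{OPT})^{-1/2}$.

### 3.3 Lower bounds

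The lower bounds allow unlimited computation and knowledge of the input distribution. The sample solutions in them are exactly optimal.

Consider concave instances with at most $n$ sources, at most $n$ targets, independent inputs and optimal samples. Let $\mathrm{ratio}(n,m)$ be the supremum of those $\xi$ for which some learner with $m$ samples has $\mathrm{Val}\ge\xi W-1/n$ on all of them.

**Theorem 3.** *There are constants $c,C>0$ such that, for all large $n$ and all integers $d\ge5$,*
$$c\max\Big\{\frac{\ln\ln n}{\ln n},\ n^{-C/d}\Big\}\le\mathrm{ratio}(n,n^d)\le C\max\Big\{\frac{\ln\ln n}{\ln n},\ n^{-c/d}\Big\}.$$
*If $5\le d=o(\ln n/\ln\ln n)$, then*
$$\mathrm{ratio}(n,n^d)=(1+o(1))\frac{\ln\ln n}{\ln n}.$$

The max rule is thus optimal, including its leading constant, far beyond polynomial sample sizes. Together with Theorem 2, this also shows that every fixed ratio in $(0,1)$ has sample complexity $n^{\Theta(\log n)}$.

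In the submodular class, the factor $1-1/e$ came from rounding. It is also a statistical barrier.

**Theorem 4.** *Fix $\epsilon>0$ and let $n$ be large. For every learner using at most $2^{n^{1/17}}$ samples, there is a submodular instance with at most $n$ sources, at most $n$ targets, independent inputs and $W\ge n^{1/9}$ on which $\mathrm{Val}\le(1-1/e+\epsilon)W$.*

Finally, some restriction on the inputs is necessary.

**Theorem 5.** *There is $c>0$ such that the following holds for large $n$. For every learner using at most $\exp(2^{c\sqrt{\log n}})$ samples, there is a submodular instance with at most $n$ sources, at most $n$ targets, correlated inputs and $W\ge n^c$ on which $\mathrm{Val}\le2^{-c\sqrt{\log n}}\,W$.*

**Remark 2.** The dependence on $\alpha$ is also tight. In all three constructions, $F_v(y)=1$ for every sample $(x,y)$ and every $v\in x$. Add $n$ unused sources, choose one of them, $u^*$, at random, and replace $F_v(y)$ by $\min\{1,\alpha F_v(y)+y_{u^*}\}$. The samples become $\alpha$-approximations. An upper bound $\xi$ on the ratio to the optimum becomes $\alpha\xi+k/n$.

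## 4 Case studies

**Stochastic set cover.** Here $F_v(y)$ is the probability that $v$ has a neighbor in $y$ in a random bipartite graph. This is monotone submodular under any correlation between the edges. With independent targets and greedy samples, Theorem 2 gives ratio $(1-1/e)^2-\epsilon$, up to the additive $\epsilon$. This is twice the ratio $\alpha^2/2$ of [1], and the learner does not know which edges can occur.

**Targeted influence maximization.** Here $F_v(y)$ is the probability that $v$ is reachable from $y$ in a random directed graph. This includes the independent cascade and linear threshold models [4]. Theorems 1 and 2 apply without knowledge of the network or the diffusion model, and without any observed cascade.

**Stochastic matching.** Let $F(x,y)$ be the expected maximum weight of a matching between $x$ and $y$, with random weights in $[0,1]$. This objective is not additive over targets, but it is monotone submodular in each argument. The proof of Theorem 2 uses additivity only in inequality (2) below, which also holds for nonnegative monotone submodular functions of $x$. So Theorem 2 applies.

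**Network flows.** Let sources be links, and let $y_u$ be the capacity bought on link $u$. Let $F_v(y)$ be the expected maximum flow, capped at one, between the terminals of $v$ under random link failures. Each $F_v$ is monotone concave, so Theorems 1 and 2 apply with $\kappa=1$.

## 5 Further discussions

**Related work.** The guarantees in [1, 2] allow any input distribution, but they depend on the density ratio between the true and guessed models. Inverse linear optimization [5] and learning of submodular utilities from preferences [6] assume known features. Apprenticeship learning and learning from correct answers assume a reward class of bounded complexity [7, 8, 9], and behavior cloning assumes such a class of policies [10]. For coverage objectives, the method of [7] needs only polynomially many samples, but a direct implementation keeps exponentially many weights. General submodular functions cannot be learned distribution-free within a constant factor from polynomially many values [11]. Optimization from samples [12, 13, 14] observes function values rather than solutions. Universal stochastic set cover [15, 16] uses independent inputs, as we do, but knows the set system.

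Several tools are borrowed. The regression step is the low-degree algorithm [17, 18], applied here to a deliberately smoothed demonstrator. Lemma 2 is a variant of the level-1 inequality [19]. Lemma 4 starts from the smooth perturbation method of [20] and extends it to exponentially many overlapping planted sets. Lemma 5 is a simplified form of the construction of Balcan and Harvey [11].

**Limitations.** Our guarantees are averages over inputs, and we report no experiments. For submodular utilities with polynomially many samples, we have not determined the optimal ratio. It lies between $\Omega(\ln\ln n/\ln n)$ and $1-1/e$. The lower bounds use utilities with very long descriptions, so better results may hold for coverage objectives.

## Appendix A: Proofs

We write $z(T)=\sum_{u\in T}z_u$. We use two Chernoff bounds for a sum $X$ of independent indicators with mean $\mu$. The first is $\Pr[X\ge2\mu]\le e^{-\mu/3}$. The second is $\Pr[X\ge b]\le2^{-b}$ for $b\ge6\mu$.

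Each lower bound is proved for the average of $\mathrm{Val}$ over a random instance with fixed $W$. It therefore holds for some instance.

### A.1 Proof of Theorem 1

Fix $R>e$. Let $a_u=\mathbb Ey_u$, $\mu_v=\mathbb E[y\mid v\in x]$ and $G_u=\{w\in V:\mu_{w,u}>Ra_u\}$. The next lemma, proved in Sec. A.1.1, bounds the contribution of the targets that make a source much more likely.

**Lemma 2.** $\displaystyle\sum_u\sum_{w\in G_u}p_w\mu_{w,u}\le\frac{kh}{\ln R-1}$.

Call $v$ *frequent* if $p_v\ge\epsilon/(2N)$, and *rare* otherwise. By the Chernoff and Hoeffding bounds, with probability at least $1-\epsilon/(2N)$ every frequent $v$ has $\|\hat\mu_v-\mu_v\|_\infty\le k/n$. Fix such a training set and a frequent $v$. For every $x\ni v$,
$$\mu_{v,u}\le q_u(x)\le\frac{2k}n+\mu_{v,u}+Ra_u+\sum_{w\in(x\setminus\{v\})\cap G_u}\mu_{w,u}+\sum_{\text{rare }w\in x}\hat\mu_{w,u}.\tag{1}$$

Let $\Delta(x)=\max\{k,\|q(x)\|_1\}$. The right side of (1), summed over $u$, is at least $k$, so it bounds $\Delta(x)$. The vectors $a$, $\mu_v$ and $\hat\mu_w$ lie in $P_k$, and $\Pr[w\in x\mid v\in x]\le p_w$ for $w\ne v$. Therefore
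$$\mathbb E[\Delta(x)\mid v\in x]\le2k+k+Rk+\frac{kh}{\ln R-1}+\frac{\epsilon k}2 .$$
Taking the infimum over $R$ bounds this by $\Gamma k$.

The vector being rounded is at least $(k/\Delta(x))\mu_v$. Apply Lemma 1 with $Y$ distributed as a sample solution whose input contains $v$. Together with Jensen's inequality, this gives
$$\mathbb E[F_v(\hat y)\mid v\in x]\ge\kappa\,\mathbb E\Big[\frac k{\Delta(x)}\,\Big|\,v\in x\Big]\,\mathbb E[F_v(y)\mid v\in x]\ge\frac\kappa\Gamma\,\mathbb E[F_v(y)\mid v\in x].$$

Multiply by $p_v$ and sum over the frequent targets. The rare targets contribute at most $\epsilon/2$ to $W$. Since $W\le N$, the excluded training sets cost at most another $\epsilon/2$. ∎

#### A.1.1 Proof of Lemma 2

If $a_u=0$, then $G_u$ is empty. Otherwise put $Z=|x\cap G_u|$, $\lambda=\sum_{w\in G_u}p_w$ and
$$\zeta=\frac{\mathbb E[y_uZ]}{a_u}=\frac1{a_u}\sum_{w\in G_u}p_w\mu_{w,u}\ \ge\ R\lambda .$$
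The hypothesis on the inputs gives
$$\mathbb ER^Z=\sum_{T\subseteq G_u}(R-1)^{|T|}\Pr[T\subseteq x]\le e^{R\lambda}\le e^\zeta .$$
Jensen's inequality under the density $y_u/a_u\le1/a_u$ yields $R^\zeta\le e^\zeta/a_u$. Thus $a_u\zeta\le a_u\ln(1/a_u)/(\ln R-1)$. Finally, with $t=\sum_ua_u\le k$,
$$\sum_ua_u\ln(1/a_u)\le t\ln(en/t)\le kh.\qquad∎$$

### A.2 Proof of Theorem 2

We use the following form of [21, Theorem 11.3]. Let the responses lie in $[0,1]$ and have regression function $\psi$. Let $g$ be the clipped least-squares fit, from $m'$ i.i.d. examples, over a linear space $\mathcal H$ of dimension $K$. Then
$$\mathbb E\|g-\psi\|_2^2\le O\Big(\frac{K\ln(em')}{m'}\Big)+8\inf_{f\in\mathcal H}\|f-\psi\|_2^2 .$$

Generate $(x,y,x^\circ)$ as in Step 1. By independence of the groups, the pair $(x,x^\circ)$ is exchangeable, so $x^\circ$ has the input distribution. Let $\psi(x^\circ)=\mathbb E[y\mid x^\circ]\in P_k$. Then $\psi_u$ is the noise operator $T_\rho$ applied to the $[0,1]$-valued function $\mathbb E[y_u\mid x]$.

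The operator $T_\rho$ multiplies the orthogonal component supported on $j$ groups by $\rho^j$ [19, Ch. 8]. Every function of at most $d$ groups lies in the span of our features. So the infimum above is at most $\rho^{2d}=\theta^6$. Since $K\le(N+1)^d$, the stated sample size gives
$$\mathbb E\|g_u-\psi_u\|_2^2\le\theta^3+8\theta^6\le2\theta^3 .$$

Now take a fresh triple $(x,y,x^\circ)$ and use $x^\circ$ as the test input. By Markov's inequality and a union bound, $\|g(x^\circ)-\psi(x^\circ)\|_\infty\le\theta$ except with probability $2n\theta=\epsilon/(2N)$.

When this holds, $\psi_u\le q_u\le\psi_u+2\theta$ at $x^\circ$ for all $u$. The vector being rounded is then at least $(1-2n\theta)\psi(x^\circ)$. Apply Lemma 1 with $Y$ distributed as $y$ given $x^\circ$, and sum over $v\in x^\circ$. Since $F\le N$, we obtain
$$\mathrm{Val}\ge\kappa\,\mathbb EF(x^\circ,y)-\epsilon .$$
Given $(x,y)$, each target of $x$ is copied to $x^\circ$ independently with probability $\rho$. Hence
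$$\mathbb EF(x^\circ,y)\ge\rho W,\tag{2}$$
which completes the proof. ∎

### A.3 Proof of Theorem 3

For the achievable ratios, take $\epsilon=1/n$. Theorem 1 uses at most $n^5$ samples and gives $(1-o(1))\ln\ln n/\ln n$. For $d\ge24$, Theorem 2 with degree $\lfloor d/2\rfloor$ uses at most $n^d$ samples and gives $n^{-O(1/d)}$. For $d<24$, the first term of the maximum dominates.

The converse rests on the following lemma, proved in Sec. A.3.1.

**Lemma 3.** *Let $t,s,Q\ge2$ be integers and let $\eta\in(0,1/6]$. Let $D\in[st/\eta,\,2st/\eta]$ be prime, and put*
$$B=\lceil2t/\eta\rceil,\qquad M=\binom Ds,\qquad L=\lceil Mt/\eta^2\rceil .$$
*There is a random concave instance with $DQ$ targets, at most $D^2\lceil6B\ln Q\rceil B^t+ML$ sources, independent inputs, optimal samples and $W=D$. On it, every learner with $m\le\eta Q^s/(tM)$ has average value at most $(1+8\eta)D/t$.*

Fix $\eta$, and take $s=2d+2$ and $Q=\lceil\sqrt n\rceil$. Suppose that
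$$2\le t\le(1-\eta)\frac{\ln n}{\ln\ln n}\qquad\text{and}\qquad(2et/\eta)^s\le n^{1/4}.\tag{3}$$
For large $n$ we then have $D=O(\ln^2n)$, $B\le\ln n$, $B^t\le n^{1-\eta}$ and $M\le(eD/s)^s\le n^{1/4}$. So the instance has at most $n$ sources and at most $n$ targets. Also $Q^s\ge n^{d+1}$, so $m=n^d$ is allowed. Since $D\ge t$,
$$\mathrm{ratio}(n,n^d)\le(1+8\eta+1/n)/t .$$

If $d=o(\ln n/\ln\ln n)$, then $t=\lfloor(1-\eta)\ln n/\ln\ln n\rfloor$ satisfies (3). Letting $\eta\to0$ proves the sharp statement.

For general $d$, take $\eta=1/6$ and
$$t=\Big\lfloor\min\Big\{\frac{\ln n}{2\ln\ln n},\ \frac{n^{1/(12d)}}{12e}\Big\}\Big\rfloor .$$
If $t\ge2$, then (3) holds because $s\le3d$. If $t<2$, then $n^{-1/(12d)}\ge1/(24e)$ and the claimed bound is trivial. ∎

#### A.3.1 Proof of Lemma 3

Each target will accept only mixtures of the solutions to inputs that contain it. One part of each solution makes inputs close to $x$ useless, because their solutions cannot be guessed. The other part makes inputs far from $x$ expensive, because their solutions cannot be shared between targets.

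**Inputs.** The targets are $\mathbb F_D\times[Q]$. The input is a uniform word $x\in[Q]^{\mathbb F_D}$, identified with $\{(i,x_i):i\in\mathbb F_D\}$. The budget is $k=1$.

**Line sources.** Fix a list $\Phi$ of $\lceil6B\ln Q\rceil$ maps $[Q]\to[B]$ such that any two distinct letters collide under at most a $2/B$ fraction of the maps. A random list fails for a given pair with probability at most $Q^{-2}$, so such a list exists.

A line source is a tuple $(a,b,\varphi,\sigma)\in\mathbb F_D\times\mathbb F_D^*\times\Phi\times[B]^t$. Its positions are $i_j=a+jb$ for $j\in[t]$. Let $y^1(x)$ be the probability vector of the source obtained by drawing $(a,b,\varphi)$ uniformly and setting $\sigma_j=\varphi(x_{i_j})$. Any two of its positions form a uniform pair of distinct elements of $\mathbb F_D$.

**Hash sources.** A hash source is a pair $(I,\ell)$, where $I$ is an $s$-subset of $\mathbb F_D$ and $\ell\in[L]$. Draw $H(I,w)\in[L]$ independently and uniformly for all $I$ and all $w\in[Q]^I$. Let $y^2(x)$ be the uniform distribution on the $M$ sources in $K_x=\{(I,H(I,x_I))\}_I$.

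**Utilities.** The sample solution is $y(x)=(1-\eta)y^1(x)+\eta y^2(x)$. Define
$$F_v(z)=\max\Big\{\sum_{x'\ni v}\lambda_{x'}:\ \lambda\ge0,\ \sum_{x'\ni v}\lambda_{x'}\le1,\ \sum_{x'\ni v}\lambda_{x'}y(x')\le z\Big\}.$$
This is the value of a packing program, so it is monotone and concave in $z$. Moreover $F_v(y(x))=1$ for all $v\in x$. Hence the samples are optimal and $W=D$.

**Bounding a prediction.** Fix $x$, a vector $z\in P_1$, a target $v=(i,x_i)$, and an optimal $\lambda$ for $F_v(z)$. Call $x'$ *near* if it agrees with $x$ in at least $s$ positions, and *far* otherwise.

A near $x'$ has $y(x')(K_x)\ge\eta/M$. So the near inputs have total weight at most $Mz(K_x)/\eta$.

Let $T_i$ be the set of line sources for which exactly one $j$ satisfies $\sigma_j=\varphi(x_{i_j})$, and this $j$ has $i_j=i$. The sets $T_i$ are pairwise disjoint.

Take a far $x'\ni v$ and draw a source from $y^1(x')$. With probability $t/D$, one of its positions is $i$, and that position matches $x$. Given this, each other position matches $x$ with probability at most $s/D+2/B\le2\eta/t$. Therefore
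$$y(x')(T_i)\ge(1-\eta)(1-2\eta)\,t/D\ge(1-3\eta)\,t/D .$$
So the far inputs have total weight at most $Dz(T_i)/((1-3\eta)t)$. Summing over $i$ gives
$$F(x,z)\le(1+6\eta)\frac Dt+\frac{DM}\eta\,z(K_x).$$

Now let $z$ be the learner's prediction. Some training input is near $x$ with probability at most $mMQ^{-s}\le\eta/t$, and this event contributes at most $\eta D/t$. Otherwise the values $H(I,x_I)$ are independent of everything the learner sees. In that case $\mathbb Ez(K_x)\le1/L$, and the last term has mean at most $\eta D/t$. ∎

### A.4 Proof of Theorem 4

We need a submodular function that rewards each of exponentially many planted sets, and gives unrelated sets of the same size only $1-1/e$. It is constructed in Sec. A.4.1.

**Lemma 4.** *For each $\delta\in(0,1/8)$ there is $\gamma>0$ with the following property. Let $\{Y_j\}$ be $r$-subsets of a finite set whose pairwise intersections have size at most $\gamma r$. Then there is a monotone submodular $g$ with values in $[0,1-4\delta]$ such that:*

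1. *$g(Y_j)=1-4\delta$ for all $j$;*
2. *$g(T)\le1-e^{-|T|/r}$ whenever $|T\cap Y_j|\le\delta r$ for all $j$.*

**Instance.** Let $D=\lfloor n^{1/8}\rfloor$. The targets are $[D]\times[D]$, and the input is a uniform word in $[D]^D$. A source is a pair $(e,\ell)$, where $e$ is a triple of targets from distinct groups and $\ell\in[D^2]$. Put
$$k=\binom D3,\qquad r=\binom{D-1}2,\qquad\beta=D^{3/2},$$
so that $3k=Dr$ and $\beta/r\to0$. Draw labels $H(x,e)\in[D^2]$ independently and uniformly, and let $y(x)=\{(e,H(x,e)):e\subseteq x\}$.

Suppose that a set $T$ has size at most $k$ and is independent of $H(x',\cdot)$. Given $T$, the quantity $|T\cap y(x')|$ is a sum of independent indicators with mean at most $D$. Hence
$$\Pr[\,|T\cap y(x')|>\beta\,]\le2^{-\beta}=o(D^{-2D}).\tag{4}$$
In particular, with probability $1-o(1)$ the solutions to any two distinct inputs share at most $\beta$ sources. If this fails, set all $F_v\equiv1$.

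Otherwise, let $U_v$ be the set of sources whose triple contains $v$. Apply Lemma 4 to $\{y(x')\cap U_v\}_{x'\ni v}$ to obtain $g_v$, and set $F_v(T)=g_v(T\cap U_v)/(1-4\delta)$. In both cases the samples are optimal and $W=D$.

**Bounding a prediction.** We have $m\le2^{\sqrt D/2}$. With probability $1-o(1)$, the following two events hold.

- Every training input shares fewer than $\sqrt D$ targets with $x$. This fails with probability at most $m2^{-\sqrt D}$.
- Every input $x'$ outside the training set has $|\hat y\cap y(x')|\le\beta$. This follows from (4).

Let $T_1\subseteq\hat y$ consist of the sources whose triple has exactly one target of $x$. Let $T_2\subseteq\hat y$ consist of those with at least two.

Take $v\in x$ and a training input $x'\ni v$. The triple of any source in $T_2\cap U_v\cap y(x')$ contains $v$ and another target of $x\cap x'$. So there are at most $\sqrt D\cdot D=\beta$ such sources. Together with the second event, this shows that property 2 applies to $T_2\cap U_v$. It also applies to singletons. By submodularity,
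$$g_v(\hat y\cap U_v)\le1-e^{-|T_2\cap U_v|/r}+|T_1\cap U_v|/r .$$

Put $b=|T_2|/k$ and average over $v\in x$. A source of $T_2$ is counted at most three times, and a source of $T_1$ is counted once. Concavity and $3k=Dr$ give
$$(1-4\delta)\frac{F(x,\hat y)}D\le1-e^{-b}+\frac{1-b}3\le1-\frac1e .$$
The last step holds because $e^{-b}>1/3$ on $[0,1]$. Taking $\delta$ small completes the proof. ∎

#### A.4.1 Proof of Lemma 4

We add a bonus for each planted set that the argument meets heavily. Two such bonuses would violate submodularity on their shared elements, so those elements are switched off smoothly.

**Construction.** Fix smooth functions $\sigma,\pi:\mathbb R\to[0,1]$. The function $\sigma$ is nondecreasing, equal to $0$ up to $\delta$ and to $1$ from $2\delta$ on. The function $\pi$ is nonincreasing, equal to $1$ up to $1$ and to $0$ from $2$ on.

Let $\chi(a)=\int_0^a\sigma(t-\delta)\,dt$. Define $\Psi$ on $[0,1]$ by $\Psi(0)=0$ and
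$$1+\Psi'=\frac1{1-(1-\delta)\chi}.$$
Then $\Psi$ vanishes on $[0,2\delta]$, $\Psi'\ge0$, and
$$0\le\Psi''\le(1-\delta)(1+\Psi')^2.\tag{5}$$
Since $a-3\delta\le\chi(a)\le1$,
$$1+\Psi(1)\ge\int_0^1\frac{da}{1-a+4\delta}\ge C_0:=\ln\frac1{4\delta}.$$

For $z$ in the unit cube, define
$$a_j=\frac{z(Y_j)}r,\qquad\omega_u=\pi\Big(\sum_{j:u\in Y_j}\sigma(a_j)\Big),\qquad b_j=\frac1r\sum_{u\in Y_j}\omega_uz_u,$$
$$E(z)=\frac{\|z\|_1}r+\sum_j\Psi(b_j),\qquad g(T)=\min\{1-4\delta,\ 1-e^{-E(T)}\}.$$

Property 2 holds because $b_j\le a_j$. For property 1, take $\gamma<\delta$. At $z=Y_j$ every $\omega_u$ equals $1$, so $E=1+\Psi(1)\ge C_0$.

**Derivatives.** Fix $z$ with $\|z\|_1\le(C_0+2)r$, and call $j$ *active* if $a_j\ge\delta$. If $\tau$ indices are active, then $\|z\|_1/r\ge\tau\delta-\tau^2\gamma$. Put $\tau=\lceil(C_0+4)/\delta\rceil$ and require $\gamma\le\tau^{-2}$. Then fewer than $\tau$ indices are active.

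Inactive indices contribute nothing in a neighborhood of $z$. At most $\tau^2\gamma r$ elements lie in two active sets, and every other element has $\omega_u=1$ in a neighborhood of $z$.

Write $\partial_u=r\,\partial/\partial z_u$, and let the constants in $O(\cdot)$ depend only on $\delta$. The first and second $\partial$-derivatives of each $\omega_u$ are $O(1)$, and $\partial_w\omega_u\le0$. Hence
$$\partial_ub_j=\omega_u\mathbf 1[u\in Y_j]+O(\gamma),$$
$$\partial_w\partial_ub_j=\mathbf 1[u\in Y_j]\,\partial_w\omega_u+\mathbf 1[w\in Y_j]\,\partial_u\omega_w+O(\gamma)\le O(\gamma).$$
Put $\lambda_u=1+\omega_u\sum_{j:u\in Y_j}\Psi'(b_j)$, so that $1\le\lambda_u=O(1)$. Then
$$\partial_uE=\lambda_u+O(\gamma),\qquad\partial_w\partial_uE\le\omega_u\omega_w\sum_{j:u,w\in Y_j}\Psi''(b_j)+O(\gamma).$$

If $\omega_u>0$, at most one set containing $u$ has $a_j\ge2\delta$. So the last sum has at most one nonzero term. For that term, $\omega_u(1+\Psi'(b_j))\le\lambda_u$, and likewise for $w$. By (5),
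$$\partial_w\partial_uE\le(1-\delta)\lambda_u\lambda_w+O(\gamma).$$
For small $\gamma$, it follows that $\partial_uE\ge0$ and $\partial_w\partial_uE\le\partial_uE\,\partial_wE$. Thus $1-e^{-E}$ has nonnegative first derivatives and nonpositive second derivatives wherever $\|z\|_1\le(C_0+2)r$.

**Submodularity.** It suffices to check monotonicity and submodularity on the four sets $T$, $T+u$, $T+w$ and $T+u+w$. If $|T|\ge C_0r$, then $g=1-4\delta$ on all four. Otherwise the square they span lies in the region above. So $1-e^{-E}$ is monotone and submodular on them, and truncation at $1-4\delta$ preserves both properties. ∎

### A.5 Proof of Theorem 5

Here we need to plant sets of low value. The lemma is proved in Sec. A.5.1.

**Lemma 5.** *Let $\tau$ be a positive integer, let $\beta>0$, and put $r=\tau^2\beta$. Let $\{B_i\}$ be subsets of a finite set whose pairwise intersections have size at most $\beta$. Then there is a monotone submodular $g$ with values in $[0,r]$ such that:*

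1. *$g(T)\le2r/\tau+|T\setminus B_i|$ for all $T$ and $i$;*
2. *$g(Y)=r$ whenever $|Y|=r$ and $|Y\cap B_i|\le\beta$ for all $i$.*

**Instance.** Let $j$ be large, $\tau=2^j$ and $\Sigma=[\tau]\times[2^{12}]$. Consider the graphs of random maps $[\tau]\to[2^{12}]$. By the Chernoff bound, they give a family $\mathcal Z$ of $e^{\Omega(\tau)}$ subsets of $\Sigma$, each of size $\tau$, with pairwise intersections of size at most $2^{-11}\tau$.

A source is a word in $\Sigma^{10j}$ together with a label in $[\tau]$. A target is a partial word $(I,w)$, where $I\subseteq[10j]$, $|I|=5j$ and $w\in\Sigma^I$. There are $2^{O(j^2)}$ of each, so we can take $j=\Theta(\sqrt{\log n})$.

Draw labels $H(Z)\in[\tau]$ independently and uniformly for $Z\in\mathcal Z$. A sample is obtained from a uniform $Z\in\mathcal Z$ as
$$x(Z)=\{(I,w):w\in Z^I\},\qquad y(Z)=Z^{10j}\times\{H(Z)\}.$$
Put $k=\tau^{10j}$, $r=\tau^{5j}$ and $A=\binom{10j}{5j}$, so that $|x(Z)|\,r=Ak$.

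Let $U_v$ be the set of sources whose word extends the target $v$. For $Z$ with $v\in x(Z)$, let $B_{v,Z}$ be the set of sources in $U_v$ that have at most $j$ letters outside $Z$ and a label other than $H(Z)$.

Let $Z\ne Z'$. A source in $U_v$ with at most $j$ letters outside each of them has at least $3j$ of its $5j$ free letters in $Z\cap Z'$. The number of such sources is at most
$$\tau\cdot2^{5j}(2^{12}\tau)^{2j}(2^{-11}\tau)^{3j}=2^{-3j}r\le\beta:=r/\tau^2 .$$
This bounds both $|B_{v,Z}\cap B_{v,Z'}|$ and $|y(Z)\cap B_{v,Z'}|$. Also $y(Z)\cap B_{v,Z}=\emptyset$.

Let $g_v$ be given by Lemma 5 for the family $\{B_{v,Z}\}_Z$, and set $F_v(T)=g_v(T\cap U_v)/r$. By property 2, the samples are optimal and $W=Ak/r=2^{\Omega(j^2)}$.

**Bounding a prediction.** On the input $x=x(Z)$, property 1 gives
$$F(x,\hat y)\le\frac{2W}\tau+\frac1r\sum_{v\in x}|(\hat y\cap U_v)\setminus B_{v,Z}| .$$
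A source with label $H(Z)$ is counted at most $A$ times in the sum. A source with another label is counted only if it has more than $j$ letters outside $Z$, and then at most $\binom{9j}{5j}\le A/\tau$ times.

If $Z$ does not occur in the training set, then $\hat y$ contains at most $k/\tau$ sources with label $H(Z)$ in expectation. The average value is therefore at most
$$\big(4/\tau+m/|\mathcal Z|\big)W .$$
This is at most $5W/\tau$ whenever $m\le|\mathcal Z|/\tau=e^{\Omega(\tau)}$. Since $\tau=2^{\Theta(\sqrt{\log n})}$, the theorem follows. ∎

#### A.5.1 Proof of Lemma 5

For a set $T$ and a set $J$ of indices, let
$$G(T,J)=2\tau\beta|J|+|T|-\sum_{i\in J}|T\cap B_i| .$$
This function is submodular in the pair $(T,J)$. For $|J|\le2\tau$, Bonferroni's inequality and $\binom{|J|}2\le\tau|J|$ give
$$G(T,J)\ge\tau\beta|J|+\Big|T\setminus\bigcup_{i\in J}B_i\Big| .\tag{6}$$

Let $g(T)$ be the minimum of $r$ and all values $G(T',J)$ with $T'\supseteq T$ and $|J|\le2\tau$. Then $g$ is monotone and takes values in $[0,r]$. Property 1 follows by taking $T'=T$ and $J=\{i\}$. Property 2 follows from (6), whose right side is then at least $\tau\beta|J|+r-\beta|J|\ge r$.

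It remains to prove submodularity. If $g(T_1)=r$, then $g(T_1\cup T_2)=r$ and $g(T_1\cap T_2)\le g(T_2)$, which suffices. The case $g(T_2)=r$ is symmetric.

Otherwise, let $(T_1',J_1)$ and $(T_2',J_2)$ attain the two minima. By (6), $|J_1|,|J_2|<\tau$. So $(T_1'\cup T_2',J_1\cup J_2)$ is admissible for $T_1\cup T_2$, and $(T_1'\cap T_2',J_1\cap J_2)$ is admissible for $T_1\cap T_2$. Submodularity of $G$ gives $g(T_1)+g(T_2)\ge g(T_1\cup T_2)+g(T_1\cap T_2)$. ∎
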